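# Macroscopic Universality Beyond the Gaussian Weight: Does the Quenched Island Have Lakes?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the chiral random matrix model of QCD at chemical potential $\mu$ for any bi-unitarily invariant weight whose $\mu=0$ spectrum is regular, for instance a positive density with square-root edges. The spectrum of the large $N$ Dirac operator is an island in the complex plane. If the $\mu=0$ resolvent has the usual one-cut gaussian fluctuations, the two-point function off the island is a weight-independent expression in the resolvent and the $\mu=0$ edge. It diverges at every nonzero boundary point. For every regular weight the island obeys an exact sum rule, which bounds its area by $4\pi\mu^2$ with a sharp constant. Its topology is not universal. When the kurtosis of the $\mu=0$ spectrum lies strictly between $7/3$ and $5$, the origin leaves the island through the opening of a hole. For suitable weights the eigenvalues fill a set with arbitrarily many holes.

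**1.** A chemical potential moves the eigenvalues of the QCD Dirac operator into the complex plane. Quenched simulations go wrong once the quark mass enters the region they occupy. Stephanov computed this region in a gaussian matrix model [1]. Janik, Nowak, Papp and Zahed recovered it from the outside, as the place where a two-point function of resolvents diverges [2]. They found one island, which splits in two at $\mu^2=1$. They also expressed the two-point function through the resolvent, and read this as a form of macroscopic universality.

For hermitean matrices, macroscopic universality means independence of the weight [3]. Only the gaussian weight was treated in [2], and the gluon measure has no reason to be gaussian. We therefore ask which features of the two-point function and of the island survive a change of weight. We also ask whether the whole boundary can be reached from the outside.

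Rogers extended the gaussian resolvent to independent non-gaussian entries [4], for which the $\mu=0$ spectrum is still a semicircle. Invariant weights lead instead to sums of free operators. Lehner, building on Haagerup and Larsen, gave a method for the outer boundary of their spectra [5], and Jarosz and Nowak gave formal equations for the density [6]. Rigorous densities are known when the antihermitean part is semicircular or free Poisson, or when both parts take two values [7]. Fluctuations of polynomial traces are governed by second order freeness [8]. Convergence of the eigenvalues was recently proved for all polynomials in gaussian matrices [9].

In this letter we answer both questions. In section 2 we describe the island for a general regular weight. That description is a tool, close to [5], and we prove it because we need the inner boundaries too. In section 3 we find the weight-independent form of the two-point function. In section 4 we prove a sum rule for the area. In section 5 we show that the island can have lakes, which no path from infinity reaches. We have not found the results of sections 3–5 in the literature. Section 6 contains our conclusions.

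**2.** Up to a fixed change of basis, the operator of [2] is

$$
M=X+i\mu\Gamma,\qquad X=\begin{pmatrix}0&A\\A^\dagger&0\end{pmatrix},\qquad \Gamma=\begin{pmatrix}0&1\\1&0\end{pmatrix},\tag{1}
$$

with $A$ a complex $N\times N$ matrix and $\mu>0$. We write $z=x+iy$. A real quark mass corresponds to imaginary $z$.

Throughout, the law of $A$ is invariant under $A\to U_1AU_2$ for unitary $U_1,U_2$. We assume that, in probability, the eigenvalue distribution of $X$ converges to a compactly supported measure $\rho$, and the spectrum of $X$ converges to $\operatorname{supp}\rho$. The measure $\rho$ is even, with moments $m_k$ and resolvent $g(\omega)=\int d\rho(t)/(\omega-t)$. We assume that it is *regular*, meaning that it has no atoms and

$$
\int\frac{d\rho(t)}{(s-t)^2}=\infty\qquad\text{for all }s\in\operatorname{supp}\rho .\tag{2}
$$

A positive density with square-root edges, on any finite number of cuts, is regular.

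By the singular value decomposition we may replace $A$ by the diagonal matrix $S$ of its singular values. The blocks of $\Gamma$ then become $U$ and $U^\dagger$, with $U$ Haar distributed and independent of $S$. Normalized traces and norms of polynomials in $S,U,U^\dagger$ converge to those of a free pair [10]. We denote the limits of $X,\Gamma,M$ by $\mathcal X,\gamma,\mathcal M$, and the normalized trace by $\tau$.

If a function $b$ has even and odd parts $b^e,b^o$, then $b(X)$ has diagonal blocks $b^e(S)$ and off-diagonal blocks $b^o(S)$. The blocks of $\Gamma b_1(X)\Gamma b_2(X)\cdots\Gamma$ are therefore sums of words

$$
U^{\pm1}c_1U^{\pm1}c_2\cdots U^{\pm1},\tag{3}
$$

with $c_j=b_j^o(S)$ between equal exponents and $c_j=b_j^e(S)$ between opposite ones. If the $b_j$ are centered, so are the $b_j^e$, and no factors $U^{\pm1}$ can cancel. Hence $\mathcal X$ and $\gamma$ are free.

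The *island* $I$ is the spectrum of $\mathcal M$, that is, the set of $z$ where $\|(z-M)^{-1}\|$ diverges with $N$. Every neighborhood of $I$ contains all eigenvalues with probability tending to one. We put $\Omega=\mathbb C\setminus I$ and $G(z)=\tau(z-\mathcal M)^{-1}$. The boundary of $I$ is the *shore*. The unbounded component of $\Omega$ is the *sea*, and the bounded components are *lakes*.

More is known when $A$ is a polynomial in independent complex gaussian matrices and their adjoints. The spectrum of any such polynomial converges almost surely, in Hausdorff distance, to the spectrum of its free limit. This set is also the support of the limiting eigenvalue distribution [9, Theorems 1.1–1.3]. The eigenvalues of $(A+i\mu)(A^\dagger+i\mu)$ are the squares of those of $M$, so in this case the eigenvalues of $M$ fill $I$. We neither use nor prove this for other weights.

Let $\Sigma$ be the curve of pairs $P=(\omega,u)$ with $\omega\notin\operatorname{supp}\rho$ and $u=\mu g(\omega)(1+u^2)$. On it we define

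$$
z=\omega-\mu u,\qquad b(t)=\frac{\mu(1+u^2)}{\omega-t}-u,\qquad h=\int|b|^2d\rho .\tag{4}
$$

The equation of $\Sigma$ says that $\int b\,d\rho=0$, and it excludes $u=\pm i$. Its $u$-derivative vanishes only at $u=\pm1$, where $\omega$ is real and $g'(\omega)<0$. So $\Sigma$ is smooth. It is invariant under $P\to\bar P$ and $P\to-P$.

On the sheet where $u\to\infty$ as $\omega\to\infty$, put $\zeta=1/\omega$ and $r=\omega-1/g=m_2\zeta+O(\zeta^3)$. Then

$$
z=r+\frac\mu u=(m_2+\mu^2)\zeta+O(\zeta^3),\qquad b(t)=\frac{1-z\zeta}{\mu}\;\frac{t-r}{1-t\zeta}.\tag{5}
$$

We add the point $\zeta=0$ to $\Sigma$ and call it $P_0$. There $z=0$ and $b=t/\mu$. The island is described as follows.

*The map $z$ is biholomorphic from $D=\{h<1\}$ onto $\Omega$, and $G(z)=g(\omega)$. On $K=\{h\le1\}$ it is injective and proper, and its differential does not vanish.*

We first show that $z(D)\subset\Omega$. With $b=b(\mathcal X)$, direct multiplication gives

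$$
(z-\mathcal M)(1+iu\gamma)=(\omega-\mathcal X)(1-ib\gamma).\tag{6}
$$

At $P_0$ this is replaced by $\mathcal M=i\mu(1-ib\gamma)\gamma$.

Let $\mathcal B$ be the algebra generated by $\gamma$ and the bounded functions of $\mathcal X$. It is spanned by $1$ and the alternating centered words. In $L^2(\mathcal B)$ let $\Pi$ project on the words that begin with $\gamma$. Freeness gives

$$
\gamma(1-\Pi)=\Pi\gamma,\qquad \Pi b\Pi=0,\qquad \|b\Pi\|=\|\Pi b\|=\sqrt h .
$$

So $b\gamma$ is block triangular, with diagonal blocks of norm at most $\sqrt h$. As in [5],

$$
\|(b\gamma)^k\|\le h^{k/2}+k\,\|b\|_\infty\,h^{(k-1)/2}.\tag{7}
$$

For $h<1$ the right side of (6) is therefore invertible.

For the converse we use the liberation derivation of Voiculescu, whose matrix form was used by Pastur and Vasilchuk [11]. Define $\delta:\mathcal B\to\mathcal B\otimes\mathcal B$ by the Leibniz rule, with $\delta f(\mathcal X)=0$ and $\delta\gamma=\gamma\otimes1-1\otimes\gamma$. On an alternating centered word, each term of $\delta$ has a factor of trace zero. Hence $(\tau\otimes\tau)\delta=0$.

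This identity extends to products containing the inverse of an element $Y\in\mathcal B$, with $\delta Y^{-1}=-Y^{-1}(\delta Y)Y^{-1}$. Indeed, for small $c>0$ the series $Y^{-1}=c\sum_k(1-cY^*Y)^kY^*$ converges geometrically, and so does its image under $\delta$.

Now take $z\in\Omega$. Put $T=(z-\mathcal M)^{-1}$ and $J=\tau(\gamma T)$, and let $E$ be the conditional expectation onto functions $f$ of $\mathcal X$. We have $\delta T=i\mu(T\gamma\otimes T-T\otimes\gamma T)$. Applying the identity to $Tf$ and to $\gamma Tf$, and $E$ to $(z-\mathcal M)T=1$, we get

$$
\begin{gathered}
J\,E[T]=G\,E[\gamma T],\qquad i\mu G\,E[T]=(1+i\mu J)\,E[\gamma T],\\
(z-\mathcal X)E[T]-i\mu E[\gamma T]=1 .
\end{gathered}\tag{8}
$$

If $1+i\mu J\ne0$, set $u=\mu G/(1+i\mu J)$ and $\omega=z+\mu u$. Then $E[\gamma T]=iuE[T]$ and $(\omega-\mathcal X)E[T]=1$. Since $E[T]$ is bounded, $\omega\notin\operatorname{supp}\rho$. Taking traces gives $G=g(\omega)$ and $J=iuG$, so $P=(\omega,u)$ lies on $\Sigma$.

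If $1+i\mu J=0$, then (8) gives in turn $G=0$, $E[T]=0$ and $E[\gamma T]=J$. The trace of $\gamma T(z-\mathcal M)=\gamma$ then gives $zJ=0$. So $z=0$, and we take $P=P_0$.

In both cases $Z=(\gamma-ib)^{-1}$ exists by (6). It equals $(\gamma-iu)T(\omega-\mathcal X)/(1+u^2)$ in the first case and $-i\mu T$ in the second. Thus $E[Z]=0$, and consequently $E[\gamma Z]=E[Z\gamma]=1$. Taking traces in

$$
\delta(ZZ^*f)=-Z\gamma\otimes ZZ^*f+Z\otimes\gamma ZZ^*f-ZZ^*\gamma\otimes Z^*f+ZZ^*\otimes\gamma Z^*f
$$

gives $\tau(ZZ^*f)=\tau(ZZ^*)\tau(f)$. For $f=|b|^2$ this reads

$$
h\|Z\|_2^2=\|bZ\|_2^2=\|\gamma Z-1\|_2^2=\|Z\|_2^2-1 .
$$

Hence $h<1$, and $z(D)=\Omega$.

Next, for two points of $\Sigma\setminus\{P_0\}$, partial fractions give

$$
\begin{aligned}
(\omega_1-\omega_2)\Big(1+\int b_1b_2\,d\rho\Big)&=(z_1-z_2)(1-u_1u_2),\\
(\omega_1-\omega_2)\Big(1-\int b_1b_2\,d\rho\Big)&=(z_1-z_2)(1+u_1u_2)+2\mu(u_1-u_2).
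\end{aligned}\tag{9}
$$

If $P_2=P_0$ we have instead $1+\int b_1b_2\,d\rho=u_1z_1/\mu$. So two distinct points with the same $z$ satisfy $\int b_1b_2\,d\rho=-1$.

On $K$ this is equality in the Cauchy–Schwarz inequality. It forces $b_2=-\bar b_1$ on the infinite set $\operatorname{supp}\rho$, hence as rational functions of $t$. This is clearly impossible if either point is $P_0$. Otherwise the values at infinity give $u_2=-\bar u_1$, and the residues then give $1+u_1^2=0$, which is excluded. Thus $z$ is injective on $K$. Letting $P_2\to P_1$ in (9), a zero of $dz$ would give $\int b_1^2\,d\rho=-1$, which is excluded in the same way. At $P_0$ we have $dz\ne0$ by (5).

We prove properness in a form needed later. *Let even probability measures $\rho_n$, supported in a fixed interval, converge weakly to the regular measure $\rho$, and let $\mu_n\to\mu$. If $P_n$ lies in the corresponding set $K_n$ and $z(P_n)$ is bounded, then a subsequence converges to a point of $K$.*

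If $\omega_n\to\infty$, then $u_n\to\infty$, and by (5) the limit is $P_0$, with $h(P_0)\le1$. Otherwise we may assume that $(\omega_n,u_n)$ has a finite limit $(\omega,u)$. Since $\rho$ has no atoms, the law of $b_n$ under $\rho_n$ converges to that of $b$ under $\rho$. The second moments are at most one, so $\int b\,d\rho=0$ and $\int|b|^2d\rho\le1$. The first relation excludes $u=\pm i$. The second then excludes $\omega\in\operatorname{supp}\rho$, by (2). This completes the description.

In particular, near each shore point $z$ is a coordinate on $\Sigma$, and $\Omega$ is given there by $h<1$. Taking $P_2=\bar P_1$ in (9), we find that on the shore, whatever the weight,

$$
y=-\frac{2\mu\operatorname{Im}u}{1+|u|^2},\qquad \mu G=\frac{u}{1+u^2}.\tag{10}
$$

Since $u\neq\pm i$, the island and its lakes lie strictly inside the strip $|y|<\mu$.

The function $h$ is real analytic, and $\partial_z\partial_{\bar z}h=\int|\partial_zb|^2d\rho>0$ by (4) and (5). At a critical point with $h=1$ there are therefore analytic coordinates in which $h-1=s_1^2+\psi(s_2)$. If $\psi\equiv0$ the point is not on the shore, and otherwise it is an isolated critical point. So the shore contains finitely many critical points, and it consists of finitely many smooth arcs of finite length.

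**3.** At finite $N$ a rare eigenvalue close to $z$ can make the second moment of $\operatorname{Tr}(z-M)^{-1}$ infinite. We therefore define the two-point function as the covariance of the limit in law.

In this section we assume that $\operatorname{Tr}(\omega-X)^{-1}-2Ng(\omega)$ converges in law, locally uniformly off $\operatorname{supp}\rho$, to a centered gaussian field $W$. The standard example is the weight $\exp(-N\operatorname{Tr}V(AA^\dagger))$, with $V$ a noncritical polynomial and a single cut $[-2a,2a]$. In that case [3,12]

$$
\langle W(\omega_1)\overline{W(\omega_2)}\rangle=-\partial_{\omega_1}\partial_{\bar\omega_2}\log(1-\phi_1^2\bar\phi_2^2),\qquad \omega=a\Big(\phi+\frac1\phi\Big),\quad|\phi|<1 .\tag{11}
$$

We regard $\omega,u,b$ as functions of $z\in\Omega$, and put $h(z_1,z_2)=\int b_1\bar b_2\,d\rho$.

*In the sea and in every lake, the finite-dimensional distributions of $\operatorname{Tr}(z-M)^{-1}-2NG(z)$ converge to those of a centered gaussian field $\mathcal W$. Its covariance $C(z_1,\bar z_2)=\langle\mathcal W(z_1)\overline{\mathcal W(z_2)}\rangle$ is*

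$$
C=\omega_1'\,\overline{\omega_2'}\,\langle W(\omega_1)\overline{W(\omega_2)}\rangle-\partial_{z_1}\partial_{\bar z_2}\log\prod_\pm\big(1-h(z_1,\pm z_2)\big).\tag{12}
$$

*When (11) holds, this becomes*

$$
C=-\partial_{z_1}\partial_{\bar z_2}\log\prod_\pm\frac{(z_1\mp\bar z_2)(1\pm u_1\bar u_2)+2\mu(u_1\mp\bar u_2)}{\phi_1\mp\bar\phi_2}.\tag{13}
$$

*In both cases $C(z,\bar z)$ diverges at every nonzero point of the shore. At all but finitely many shore points $C(z,\bar z)\sim1/(4d^2)$, where $d$ is the distance to the island.*

In (13), $u$ and $\phi$ are algebraic in $z$ and $G$, through $\mu G=u/(1+u^2)$ and $z+\mu u=a(\phi+1/\phi)$. The weight enters only through $a$ and the values of $G$ and $G'$ at the two points.

For the gaussian weight $a=1$, $\phi=G$ and $u=\mu/(z-G)$. At coinciding points (12) becomes $-\partial_z\partial_{\bar z}\log[(1-|uG|^2)^2-|G|^4]$. This is the formula of [2], up to the normalization of the trace.

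To prove (12) we condition on the singular values, and treat $S$ as a deterministic convergent sequence. At $z=0$ the trace vanishes by chiral symmetry. So fix a small closed disc in $\Omega\setminus\{0\}$, and $q<1$ with $h<q^2$ on it.

Let $g_N$ be the normalized resolvent of $X$. Since $dz\ne0$, the root $u$ of $u=\mu g(z+\mu u)(1+u^2)$ is simple. The same equation with $g_N$ thus has a nearby holomorphic root $u_N$. It defines $\omega_N$, $b_N$ and a traceless matrix $B=b_N(X)$. The identity (6) holds for the matrices too, and gives

$$
\det(z-M)=(1+u_N^2)^{-N}\det(\omega_N-X)\det(1-iB\Gamma).
$$

In the logarithmic derivative the terms containing $u_N'$ cancel between the first two factors, so

$$
\operatorname{Tr}(z-M)^{-1}=2Ng_N(\omega_N)+\partial_z\log\det(1-iB\Gamma).\tag{14}
$$

The first term depends only on $S$. Linearizing the equation for $u_N$ gives

$$
g_N(\omega_N)-G=\omega'(z)\,(g_N-g)(\omega)+O(N^{-2})
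$$

in probability. This produces the first term of (12).

For the second term put $\eta_k=\operatorname{Tr}(iB\Gamma)^k$. We use the following result [8]. Traces of words in $U^{\pm1}$ and in deterministic matrices with a limit distribution have jointly gaussian limiting fluctuations. For two words that alternate cyclically between nonzero powers of $U$ and traceless matrices, the covariance is the sum, over cyclic rotations, of the products of the scalar products of corresponding letters. The pure powers $\operatorname{Tr}U^k$ have variance $|k|$, and are uncorrelated with each other and with these words. The means of all these traces are $O(1/N)$, since the Weingarten expansion proceeds in powers of $N^{-2}$.

Expand $\eta_k$ in cyclic words of the form (3), and split each $b_N^o(S)$ into its mean and a traceless part. Only equal sign patterns are correlated, and summing over them gives

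$$
\langle\eta_k(z_1)\overline{\eta_l(z_2)}\rangle\to\delta_{kl}\,k\operatorname{Tr}\begin{pmatrix}h^o&h^e\\h^e&h^o\end{pmatrix}^k=\delta_{kl}\,k\sum_\pm h(z_1,\pm z_2)^k .\tag{15}
$$

Here $h^{e}=\int b_1^{e}\bar b_2^{e}\,d\rho$ and $h^{o}=\int b_1^{o}\bar b_2^{o}\,d\rho$, and we used that $z\to-z$ sends $b(t)$ to $-b(-t)$. The same computation applies to the $z$-derivatives, because $\partial_zB$ is traceless. Since $\log\det(1-iB\Gamma)=-\sum_k\eta_k/k$, the second term of (12) follows once the tail of this series is controlled uniformly in $N$.

By (7) and the convergence of norms there is $k_0$ such that $\|(B\Gamma)^{k_0}\|<q^{k_0}$ on the whole disc, on an event $\mathcal E$ of probability tending to one. On $\mathcal E$ we then have $\|(B\Gamma)^k\|\le cq^k$ for all $k$. By (7) the same bound holds, for large $N$, when $U$ is replaced by a Haar unitary free from $S$.

Let $f$ be smooth, compactly supported, and equal to $\frac12\log$ on a sufficiently large compact subinterval of $(0,\infty)$. Put

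$$
t_\ell=\operatorname{Tr}f(|1-iB\Gamma|^2)+\operatorname{Re}\sum_{k\le\ell}\eta_k/k .
$$

On $\mathcal E$ this equals $-\operatorname{Re}\sum_{k>\ell}\eta_k/k$. Its gradient in $U$ has Hilbert–Schmidt norm at most $c\sqrt N q^\ell$ on $\mathcal E$, and at most $c_\ell\sqrt N$ everywhere. The Poincaré inequality on $U(N)$ has constant $O(1/N)$, so $\operatorname{Var}t_\ell\le cq^{2\ell}+o(1)$.

For the mean we use [13, Theorem 1.1]. Take a fixed self-adjoint polynomial in $U\otimes1_2$, its adjoint, and bounded deterministic matrices. The expected normalized trace of a fixed $C^6$ function of it differs from its free value by $O(N^{-2}\log^2N)$. Here the free value is $-\operatorname{Re}\sum_k\tau\big((iB\gamma)^k\big)/k=0$. Hence $\langle t_\ell^2\rangle\le cq^{2\ell}+o(1)$, uniformly on the disc.

On $\mathcal E$ the function $t_\ell$ is harmonic in $z$. Its derivative at the center is thus bounded by its $L^2$ norm on the disc, and obeys the same estimate on $\mathcal E$. We now let $N\to\infty$ and then $\ell\to\infty$. The limit law does not depend on $S$, so the two terms of (14) are asymptotically independent. This proves (12). Formula (13) follows from (9) and

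$$
1-\phi_1\bar\phi_2=\frac{\phi_1\bar\phi_2\,(\omega_1-\bar\omega_2)}{a\,(\bar\phi_2-\phi_1)} .
$$

Finally, let $z$ approach a nonzero shore point. The first term of (12) stays bounded, because $\omega$ stays off $\operatorname{supp}\rho$. At that point $P\neq-P$, so $b$ is not odd, and $h(z,-z)=h-2\int|b^e|^2d\rho$ stays below one. What remains is

$$
C(z,\bar z)=\frac{\int|\partial_zb|^2d\rho}{1-h}+\frac{|\partial_zh|^2}{(1-h)^2}+O(1).
$$

The first term diverges. Away from the finitely many critical points $1-h\sim2|\partial_zh|\,d$, which gives $1/(4d^2)$.

**4.** The shore equation (10) also limits the size of the island. No assumption on fluctuations is needed for this.

*For every regular weight and every $\mu>0$,*

$$
\int_I\frac{dx\,dy}{\mu^2-y^2}+\int_\Omega\frac{4|u'(z)|^2}{(1+|u|^2)^2}\,dx\,dy=4\pi .\tag{16}
$$

*Over each lake the two integrands have equal integrals. Hence the island together with its lakes has area less than $4\pi\mu^2$. If $\rho$ has a Hölder continuous density, then $\operatorname{Area}(I)/(4\pi\mu^2)\to1$ as $\mu\to0$.*

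The second integral in (16) is the area swept by $u$ on the unit sphere. The bound does not involve the width of the $\mu=0$ spectrum. As a check, the gaussian island of [1,2] is asymptotic at small $\mu$ to an ellipse with semi-axes $2$ and $2\mu^2$.

For the proof, let $\theta=\theta_1+i\theta_2=2\arctan u$. Since $u\ne\pm i$, the form $d\theta=2\,du/(1+u^2)$ is holomorphic near $\overline\Omega$, also where $u=\infty$. The imaginary part $\theta_2$ is single valued, and

$$
n:=\tanh\theta_2=\frac{2\operatorname{Im}u}{1+|u|^2},\qquad d\theta_1\wedge dn=\frac{4|u'|^2}{(1+|u|^2)^2}\,dx\wedge dy .
$$

Equation (10) says that $y=-\mu n$ on the shore. Along the shore, therefore,

$$
\operatorname{Im}(z\,d\theta)=x\,d\theta_2+y\,d\theta_1=-\mu\Big(\frac{x\,dy}{\mu^2-y^2}+n\,d\theta_1\Big).\tag{17}
$$

Integrate (17) over the oriented boundary of a lake $L$. The left side gives zero by Cauchy's theorem. By Stokes' theorem the right side gives

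$$
-\mu\int_L\frac{dx\,dy}{\mu^2-y^2}+\mu\int_Ld\theta_1\wedge dn .
$$

This is the statement about lakes.

Now let $L$ be the sea. At infinity $u\sim\mu/z$ and $z\,d\theta\sim-2\mu\,dz/z$, so the left side gives $4\pi\mu$. On the right we apply Stokes' theorem to the first form on $\mathbb C\setminus L$, and to the second on $L\cup\{\infty\}$. We obtain

$$
4\pi=\int_{\mathbb C\setminus L}\frac{dx\,dy}{\mu^2-y^2}+\int_Ld\theta_1\wedge dn .
$$

The last integral is positive, which gives the bound on the area. Combining this with the identities for the lakes gives (16).

Suppose now that the density is Hölder continuous, with exponent $\alpha<1$. Then $|g|\le c/(1+|\omega|)$ and $|g'|\le c|\operatorname{Im}\omega|^{\alpha-1}$, so $g'$ is locally integrable in the plane. For small $\mu$ we have $P_0\notin K$. Elsewhere $h=\mu^2|1+u^2|^2v(\omega)$, where

$$
v=\int\frac{d\rho(t)}{|\omega-t|^2}-|g|^2=\frac12\iint\frac{(t-s)^2\,d\rho(t)\,d\rho(s)}{|\omega-t|^2|\omega-s|^2}\ge c'|g|^4 .
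$$

Since $|g|=|u|/(\mu|1+u^2|)$, the condition $h\le1$ forces $|u|^2\le c\mu$. It follows that $\omega$ is injective on $D$, that $|du/d\omega|\le c\mu|g'|$, and that $\mu^2|g'|\le\mu^2(v+|g|^2)\le c$.

The second integral in (16) is then at most $c\int_{\omega(D)}\mu^2|g'|^2\,d^2\omega$. The integrand is dominated by $c|g'|$ on bounded sets and by $|g'|^2$ at infinity, so the integral tends to zero. By (10), $y/\mu\to0$ uniformly on $I$. Thus (16) gives $\operatorname{Area}(I)\sim4\pi\mu^2$.

**5.** We turn to the structural change observed in [2]. Normalize $m_2=1$, so that $\kappa=m_4$ is the kurtosis of the $\mu=0$ spectrum. The gaussian weight has $\kappa=2$.

*For every regular weight, and for $z$ near $0$ and $\mu$ near $1$, the point $z$ lies off the island exactly when*

$$
(3\kappa-7)\,x^2+(5-\kappa)\,y^2+O\big(|z|^4+|\mu^2-1|\,|z|^2\big)<4(\mu^2-1).\tag{18}
$$

The origin thus leaves the island at $\mu=1$ for every such weight. Apart from the two borderline values of $\kappa$, it does so in one of three ways.

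- For $\kappa<7/3$, two wedges of $\Omega$ meet along the real axis and cut the island near the origin. For $\kappa=2$ their edges are $x=\pm\sqrt3\,y$, in agreement with the boundary in [1,2].
- For $7/3<\kappa<5$, a full disc around the origin still belongs to the island at $\mu=1$. For $\mu$ slightly larger, an asymptotically elliptic lake opens inside it.
- For $\kappa>5$, two wedges of $\Omega$ meet along the mass axis.

To derive (18), use (5) and

$$
\frac{t-r}{1-t\zeta}=t+(t^2-1)\zeta+(t^3-t)\zeta^2+O(\zeta^3).
$$

Since $h$ is even in $\zeta$, we get

$$
\mu^2h=1+(\kappa-1)\big(|\zeta|^2+2\operatorname{Re}\zeta^2\big)-2(1+\mu^2)\operatorname{Re}\zeta^2+O(|\zeta|^4).\tag{19}
$$

With $\zeta=z/(1+\mu^2)+O(z^3)$, the condition $h<1$ near $P_0$ becomes (18). The error term is real analytic, so the local shapes listed above follow.

We must still exclude that some other part of $D$ is mapped near the origin. If it were, along a sequence with $\mu\to1$ and $z\to0$, properness would give a point $P\ne P_0$ of $K$ with $z(P)=0$ at $\mu=1$. But $h(P_0)=1$ there, and $z$ is injective on $K$. This proves (18).

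Simple weights have a lake. For $\epsilon>0$ the density proportional to $[(1-t^2)^2+\epsilon]\sqrt{1-t^2}$ comes from a cubic $V$, and its kurtosis tends to $12/5$ as $\epsilon\to0$.

A fully explicit example is $A=R_1R_2$, a product of two independent gaussian matrices with entries of variance $1/N$. Here $\rho$ is the symmetrized Fuss–Catalan law [14], which is regular and has $m_2=1$, $\kappa=3$. The eigenvalues fill the island, and the lake is born as a disc of radius $\sqrt{2(\mu^2-1)}$.

*For $A=R_1R_2$ the origin lies in a lake whenever $1<\mu^2\le(2+\sqrt5)/4$.*

Indeed, $F=1/g$ satisfies $\omega=F^3/(F^2-1)$, with $F^2>3$ for real $\omega$ off the support. At a point of $\Sigma$ with $|u|=1$, the number $F=2\mu\operatorname{Re}u$ is real. So $\omega$ is real, $F^2\le2+\sqrt5$, and

$$
h=F'(\omega)-1=\frac{F^2+1}{F^2(F^2-3)}\ge1 .
$$

No path in $D$ can therefore join $P_0$, where $u=\infty$ and $h=1/\mu^2<1$, to large $z$, where $u\to0$.

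There is no bound on the number of lakes.

*For every $n$ there are a real polynomial $p$ and a value of $\mu$ such that, for $A=R\,p(R^\dagger R)$ with $R$ gaussian, the eigenvalues of $M$ fill an island with at least $n$ lakes.*

The idea is that at $\kappa=7/3$ the region (18) is a narrow channel. By (5), rare large eigenvalues of $X$ make themselves felt at small $z$, and we use them to dam the channel.

Let $\rho_*$ be $2/3$ of the semicircle plus $1/3$ of the Fuss–Catalan law above. It has $m_2=1$ and $\kappa=7/3$. Let $\lambda$ be a sum of semicircular bumps, each of mass $1/100$ and radius $1/100$, centered at $\pm\frac12,\dots,\pm(n-\frac12)$. Let $\lambda_\epsilon$ be its image under $s\mapsto1/(\epsilon s)$, and take

$$
\rho=\big(1-\epsilon^4\lambda(\mathbb R)\big)\rho_*+\epsilon^4\lambda_\epsilon,\qquad\mu^2=1+\epsilon^2/5 .
$$

This measure is regular. We work on the sheet $|u|>1$, with $\zeta=\epsilon\xi$, $|\xi|\le n+2$ and $\xi\notin\operatorname{supp}\lambda$. There

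$$
\omega g-1=\zeta^2\int\frac{t^2\,d\rho(t)}{1-t^2\zeta^2}=\zeta^2\Big(1+O(\epsilon^2)+\epsilon^2\int\frac{d\lambda(s)}{s^2-\xi^2}\Big).
$$

The last integral is bounded, because $\lambda$ has a Hölder density supported away from zero. Hence $r=\zeta(1+O(\epsilon^2))$ and $z=2\zeta(1+O(\epsilon^2))$.

Insert this in (5). The part $\rho_*$ contributes as in (19), and we obtain, uniformly as $\epsilon\to0$,

$$
\frac{h-1}{\epsilon^2}=-\frac15+\frac83(\operatorname{Im}\xi)^2+(1+o(1))\int\frac{d\lambda(s)}{|s-\xi|^2}+o(1).\tag{20}
$$

Consider the rectangles $|\operatorname{Re}\xi-j|<\frac12$, $|\operatorname{Im}\xi|<1$, for integers $|j|<n$. On their horizontal sides (20) is positive. On their vertical sides, with $\beta=\operatorname{Im}\xi$, the second and third terms add up to at least

$$
\frac83\beta^2+\frac{10^{-2}(1+o(1))}{\beta^2+10^{-4}}>0.32 ,
$$

so (20) is positive there too. At the centers the integral is at most $10^{-2}\pi^2/0.98^2<0.11$, so (20) is negative.

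Fix $\epsilon$ small. The part $K^{(j)}$ of $K$ over the $j$-th rectangle is open and closed in $K$, and it meets $D$. It is compact, because $z$ is proper on $K$ and bounded on this part. Since $z$ is also injective on $K$, the sets $z(K^{(j)})$ have disjoint bounded open neighborhoods $O_j$ whose boundaries miss $z(K)$.

It remains to pass to a polynomial ensemble. The measure $\rho$ is the image of the semicircle under a bounded odd monotone map. Approximate this map, boundedly and almost everywhere on $[-2,2]$, by nonzero odd polynomials $t\,p_k(t^2)$. The matrices $R\,p_k(R^\dagger R)$ are bi-unitarily invariant, and their measures $\rho_k$ converge weakly to $\rho$ with bounded supports. Each $\rho_k$ is regular, being the image of the semicircle under a finite-to-one Lipschitz map. Let $\Omega_k$ be the complement of its island.

By properness in its general form, $\Omega_k$ misses the boundaries of the $O_j$ for large $k$. On the other hand, each $K^{(j)}$ contains a point of $D$ with nonreal $\omega$. At that value of $\omega$, the quantities $g,u,z,h$ computed from $\rho_k$ converge to those computed from $\rho$. So $\Omega_k$ meets each $O_j$, and has a bounded component inside it. This gives $2n-1$ lakes. By [9] the eigenvalues fill the island around them.

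**6.** We have examined the quenched chiral matrix model for all regular invariant weights. When the $\mu=0$ fluctuations are gaussian, the two-point function diverges at every nonzero shore point, as proposed in [2]. In the one-cut class (11) it has the weight-independent form (13). The sum rule (16) and the bound $4\pi\mu^2$ on the area hold for every regular weight.

The splitting of the island is not universal. For kurtosis between $7/3$ and $5$, the region around the origin where the resolvent is holomorphic first appears as a lake. Suitable weights have arbitrarily many lakes. The fluctuations diverge on their shores too, but a search that starts at large $z$ and stops at the first divergence does not find them.
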